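# Ellipsoid fitting with a prescribed condition number, one constraint at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

Draw $n\sim\alpha d^2$ independent points in $\mathbb R^d$ from a mixture of product laws. Assume that within each component the coordinates are centered, of variance one and uniformly subgaussian, and that after mixing every coordinate has fourth moment $\kappa>1$. A recent manuscript found the density $\alpha(C,\kappa)$ at which exact ellipsoid fits of condition number at most $C$ disappear. It also found the limit of the best condition number below the fitting threshold. We give a short proof of both results, valid for an arbitrary mixing measure. The fitting equations are imposed exactly and one at a time. While the cone of solutions has large statistical dimension, each equation lowers that dimension by $1+o(1)$ on average. The argument needs no comparison with Gaussian measurements, no barrier function and no interpolation estimate.

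## Contents

1. Setting and notation
2. The optimal condition number for mixtures of product laws
3. Random slices of a convex cone
4. Related literature
5. Proof strategy
6. Proof of the scalar formulas
7. The Gaussian cone calculation
8. Proof of the slicing theorem
9. From random slices to exact fits

Appendix A. Provenance of the proofs and scope of the contribution

## 1 Setting and notation

We prove Theorem 2.3 below. For finite and countable mixtures it is Theorem 3.6 of [1], the main result of that manuscript. Our proof rests on Theorem 3.2, a statement about general convex cones. Sections 2 and 3 give the statements, Section 4 reviews earlier work, and Section 5 outlines the argument. Sections 6–9 contain the proofs. They use no result of [1] or of any other paper on ellipsoid fitting.

The space $\mathbb S_d$ of real symmetric $d\times d$ matrices carries the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$ and the norm $\|\cdot\|_F$. We write $\|\cdot\|_{\rm op}$ for the operator norm and $S_{\rm diag}$ for the diagonal part of $S$. Positive and negative parts are $a_\pm=\max\{\pm a,0\}$, and functions act on symmetric matrices through their eigenvalues. The notation $a\lesssim b$ hides a factor depending only on the fixed parameters $K,\kappa,C,C'$ introduced below.

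### 1.1 Exact fits

**Definition 1.1.** A *fit* of a sample $X=(x_1,\dots,x_n)\in(\mathbb R^d)^n$ is a matrix $S\succ0$ with $x_i^{\mathsf T}Sx_i=1$ for all $i$. Let $\mathcal F_{n,d}(C)$ be the set of samples that have a fit with $\lambda_{\max}(S)\le C\lambda_{\min}(S)$. The *optimal condition number* is
$$\mathcal C(X)=\inf\{C: X\in\mathcal F_{n,d}(C)\}\in[1,+\infty].$$

The matrices obeying this bound, together with zero, form the closed convex cone
$$\mathcal K_C=\{S\in\mathbb S_d: sI\preceq S\preceq CsI\text{ for some }s\ge0\}.$$

### 1.2 Cones and their statistical dimension

Let $\mathcal K$ be a closed convex cone in a Euclidean space of dimension $N$, and let $\Pi=\Pi_{\mathcal K}$ be the metric projection onto it. With $g$ a standard Gaussian vector, the *statistical dimension* [2] is
$$\delta(\mathcal K)=\mathbb E\|\Pi g\|^2\in[0,N].$$

We use two textbook facts. First,
$$\|\Pi x\|^2=\langle x,\Pi x\rangle=\max_{y\in\mathcal K}\big(2\langle x,y\rangle-\|y\|^2\big), \tag{1}$$
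and the maximum is attained at $y=\Pi x$. Optimizing over the length of $y$ gives $\langle x,y\rangle\le\|\Pi x\|\,\|y\|$ for $y\in\mathcal K$.

Second, $\Pi$ is 1-Lipschitz and is the gradient of the convex function $\frac12\|\Pi x\|^2$. By Rademacher's theorem it has a derivative $\Pi'(x)$ almost everywhere, and $0\preceq\Pi'(x)\preceq I$. We put $\Pi'=0$ on the exceptional null set.

We also use the Gaussian Poincaré and concentration inequalities [8, Theorems 3.20 and 5.6]. For 1-Lipschitz $f$,
$$\operatorname{Var}f(g)\le1,\qquad \mathbb P\{|f(g)-\mathbb Ef(g)|>s\}\le2e^{-s^2/2}. \tag{2}$$

## 2 The optimal condition number for mixtures of product laws

### 2.1 Admissible mixtures

**Definition 2.1.** Fix $K>0$ and $\kappa>1$. The law of $x=(x(1),\dots,x(d))$ is *$(K,\kappa)$-admissible* if there is a random label $\theta$, with values in any measurable space, such that the coordinates are independent given $\theta$ and, for every $j$,
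$$\mathbb E[x(j)\mid\theta]=0,\quad \mathbb E[x(j)^2\mid\theta]=1,\quad \mathbb E[e^{x(j)^2/K^2}\mid\theta]\le2,\quad \mathbb E\,x(j)^4=\kappa.$$

Only the last condition is averaged over the label. Finite or countable label sets give the class considered in [1].

### 2.2 The curve

Let $Z$ have the semicircle density $\pi^{-1}\sqrt{2-z^2}$ on $[-\sqrt2,\sqrt2]$, so that $\mathbb EZ^2=1/2$. Put
$$m(s)=\mathbb E(Z-s)_+,\qquad J(s)=\mathbb E[Z(Z-s)_+],\qquad c=\frac{\kappa-3}{2}>-1.$$
The following quantities are those of [1, Definitions 2.1 and 3.1].

**Definition 2.2.** For $C>1$ let
$$L(s)=\frac1C\Big(s+\frac{c}{1+c}(C-1)^2m(s)\Big),\qquad F(s)=m(-L(s))-Cm(s),$$
and set
$$u=\sup\{s\in[0,\sqrt2]:F(s)\le0\},\qquad \ell=L(u),\qquad \alpha(C,\kappa)=J(\ell)-J(u).$$
With $\omega=\sup\{s\in\mathbb R:s\le c\,m(s)\}$, set
$$\alpha_\star(\kappa)=\mathbb E(Z-\omega)_+^2+c\,m(\omega)^2,\qquad C_\star(\alpha,\kappa)=\inf\{C>1:\alpha\le\alpha(C,\kappa)\}.$$

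### 2.3 The threshold and the optimum

**Theorem 2.3.** *Fix $K>0$ and $\kappa>1$. For each $d$ let $Q_d$ be a $(K,\kappa)$-admissible law on $\mathbb R^d$. Let $X$ consist of $n=n(d)$ independent points of law $Q_d$, where $n/d^2\to\alpha>0$. The sets $\mathcal F_{n,d}(C)$ and the function $\mathcal C$ are Borel, and the following hold as $d\to\infty$.*

*(i) For every fixed $C>1$,*
$$\mathbb P\{X\in\mathcal F_{n,d}(C)\}\longrightarrow\begin{cases}1,&\alpha<\alpha(C,\kappa),\\0,&\alpha>\alpha(C,\kappa).\end{cases}$$

*(ii) If $\alpha<\alpha_\star(\kappa)$, then $C_\star(\alpha,\kappa)$ is finite and, for every $\varepsilon>0$,*
$$\mathbb P\{|\mathcal C(X)-C_\star(\alpha,\kappa)|>\varepsilon\}\longrightarrow0.$$

The event in (ii) is Borel and contains $\{\mathcal C=+\infty\}$. It therefore serves as the exceptional set in the formulation of [1].

**Corollary 2.4.** *Under the same assumptions on $Q_d$ and $n$, parts (i) and (ii) hold for independent points of any law $P_d$ with $d^2\,\mathrm{TV}(P_d,Q_d)\to0$.*

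**Remark 2.5.** The label may be continuous. For example, the continuous latent law of [1, Section 6] is $(3,11/6)$-admissible, so Theorem 2.3 applies to it. The fitting problem for that law is not treated in [1].

## 3 Random slices of a convex cone

**Definition 3.1.** Fix $A\ge1$ and $0<\beta<1/4$. A random vector $w$ in an $N$-dimensional Euclidean space is *$(A,\beta)$-regular* if, for every vector $y$, every $s\ge0$ and every operator $0\preceq M\preceq I$,

- **(R1)** $\mathbb E\langle w,y\rangle^2=\|y\|^2$;
- **(R2)** $\mathbb P\{|\langle w,y\rangle|>s\|y\|\}\le2e^{-s/A}$;
- **(R3)** $\mathbb P\{|\langle w,Mw\rangle-\operatorname{tr}M|>N^{1-\beta}\}\le e^{-N^\beta}$.

The vector need not be centered, and it may be discrete.

**Theorem 3.2 (Slicing).** *Given $A$ and $\beta$, there is a sequence $\varepsilon_N\to0$ with the following property. For every closed convex cone $\mathcal K$ in dimension $N$, every $n\ge0$, and all independent $(A,\beta)$-regular vectors $w_1,\dots,w_n$,*
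$$\mathbb E\,\Big|\delta\big(\mathcal K\cap w_1^\perp\cap\dots\cap w_n^\perp\big)-\big(\delta(\mathcal K)-n\big)_+\Big|\le\varepsilon_NN.$$

## 4 Related literature

### 4.1 Ellipsoid fitting

Saunderson, Parrilo and Willsky [19] conjectured that fits of Gaussian points disappear at $n\sim d^2/4$. Maillard and Kunisky [13] supported this by a replica computation, and Bandeira and Maillard [5] proved it for approximate fits.

The exact conjecture was settled in 2026 by three groups. Misiakiewicz and Wen [16] split a dual vector into a head and a tail and apply a Lindeberg argument to the tail. De la Cerda, Potechin, Tulsiani and Xu [9] construct witnesses with graph matrices. Koehler and Sohn [12] treat independent subgaussian coordinates and obtain the threshold $\alpha_\star(\kappa)$. A further Gaussian proof by Arslan is cited in [1]; we have not consulted it.

The only earlier proof of Theorem 2.3 that we know is the one in [1], which builds on [12]. It first solves a model with Gaussian measurements by the convex Gaussian min–max theorem. It then transfers a regularized least-squares value to the data, using a Lindeberg argument with self-concordant barriers on a finite cover of the cone. This gives an approximate fit, whose largest residual is controlled by a leave-one-out argument. Finally, the residual is removed by an interpolation theorem, which rests on the nuclear-norm and small-ball estimates of [12, Section 3]. Theorem 3.2 replaces all of these steps.

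### 4.2 Random sections of cones

For Gaussian $w_i$, Theorem 3.2 follows from the conic kinematic formula and the concentration of intrinsic volumes [2, 14]. That argument requires rotation invariance. Oymak and Tropp [17] proved universality of the corresponding phase transition for matrices with independent entries, an assumption that quadratic features violate. We do not know an earlier statement of Theorem 3.2 under (R1)–(R3).

## 5 Proof strategy

Each point contributes one linear equation $\langle w_i,\cdot\rangle=0$, and Section 9 checks that the vectors $w_i$ are regular.

Consider one step, from $\mathcal K$ to $\mathcal K\cap w^\perp$, and write $\delta=\delta(\mathcal K)$. The squared norm of the projection of $g$ onto the smaller cone is the minimum of $s\mapsto\|\Pi(g+sw)\|^2$. This function has slope $2\langle w,\Pi g\rangle$ at zero and second derivative $2\langle w,\Pi'(g+sw)w\rangle$. At $s=0$, condition (R3) and a Gaussian change of variables give
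$$\langle w,\Pi'(g)w\rangle\approx\operatorname{tr}\Pi'(g)\approx\delta.$$

The map $\Pi'$ is discontinuous, so this estimate does not extend to $s\neq0$ by continuity. It extends because the relevant shifts $sw$ have polylogarithmic length, and such a shift of a Gaussian vector cannot make a very rare event likely. The function is therefore close to a parabola, and its minimum lies about $\langle w,\Pi g\rangle^2/\delta$ below its value at zero. By (R1), this drop has mean one.

Thus $n$ equations lower the statistical dimension by about $n$, until almost none is left. Section 7 shows that it starts near $\alpha(C,\kappa)d^2$. Below the curve the final cone is nonzero, and any nonzero element is an exact fit. Above the curve, a single fit could be perturbed into a cone of statistical dimension of order $d^2$ with a slightly larger condition bound, which Theorem 3.2 excludes.

## 6 Proof of the scalar formulas

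In this section we write $\alpha(C)$ for $\alpha(C,\kappa)$, and $\mathbb Ef$ for $\mathbb Ef(Z)$. The function $m$ is nonincreasing, 1-Lipschitz, and positive exactly on $(-\infty,\sqrt2)$. By symmetry of $Z$,
$$m(-s)=\mathbb E(s-Z)_+=m(s)+s. \tag{3}$$

**Lemma 6.1.** *For each $C>1$ there are $\mu\in\mathbb R$, $0<t\le2\sqrt2/(C-1)$, and a 1-Lipschitz function $q:\mathbb R\to[t,Ct]$ such that $\rho(z)=z-c\mu-q(z)$ satisfies*
$$\mathbb Eq=\mu,\qquad \mathbb E\rho_-=C\,\mathbb E\rho_+,\qquad 0<\mathbb E\rho_+\le m(0),\qquad \mathbb E[\rho q]=0. \tag{4}$$
*Moreover,*
$$\alpha(C)=\mathbb E[Zq]=\mathbb Eq^2+c\mu^2<\tfrac12. \tag{5}$$

*Proof.* Since $c/(1+c)<1$, we have $L(0)_+<(C-1)m(0)$. Hence $m(-L(0))\le m(0)+L(0)_+<Cm(0)$, that is, $F(0)<0$. Also $F(\sqrt2)=m(-\sqrt2/C)>0$. By continuity, $0<u<\sqrt2$ and $F(u)=0$. Thus
$$m(-\ell)=Cm(u)>0,$$
and in particular $\ell>-\sqrt2$.

If $\ell\ge u$, then (3) gives $Cm(u)\le m(u)+\ell$, so
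$$C\ell-u\ge(C-1)\ell\ge(C-1)^2m(u).$$
This contradicts $C\ell-u=\frac{c}{1+c}(C-1)^2m(u)$. Therefore $\ell<u$.

Define
$$t=\frac{u-\ell}{C-1},\qquad \mu=\frac{(C-1)m(u)}{1+c},\qquad q(z)=t+(z-\ell)_+-(z-u)_+.$$
The formula for $C\ell-u$ says that $\ell=t+c\mu$. Hence $\rho(z)=(z-u)_+-(\ell-z)_+$, so $\mathbb E\rho_+=m(u)$ and $\mathbb E\rho_-=m(-\ell)=Cm(u)$. Taking means in the definition of $\rho$ gives $\mathbb Eq=(C-1)m(u)-c\mu=\mu$. Since $q=Ct$ where $\rho>0$ and $q=t$ where $\rho<0$, we get $\mathbb E[\rho q]=0$. This proves (4).

The definition of $q$ gives $\mathbb E[Zq]=J(\ell)-J(u)$. Substituting $Z=q+c\mu+\rho$ gives the second equality in (5). Finally, $|q(z)-q(-z)|\le2|z|$, with strict inequality for $|z|>u$. Thus $\mathbb E[Zq]=\frac12\mathbb E[Z(q(Z)-q(-Z))]<\mathbb EZ^2$. ∎

**Lemma 6.2.** *The function $\alpha(C)$ is continuous and strictly increasing on $(1,\infty)$, and $\sup_C\alpha(C)\ge\alpha_\star(\kappa)$.*

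*Proof.* Put $\mathcal V(f)=2\mathbb E[Zf]-\mathbb Ef^2-c(\mathbb Ef)^2$. Substituting $Z=q+c\mu+\rho$ and using (5),
$$\mathcal V(f)=\alpha(C)-\big\{\mathbb E(f-q)^2+c\,(\mathbb E(f-q))^2\big\}+2\mathbb E[\rho f].$$
In particular $\mathcal V(q)=\alpha(C)$. The term in braces is nonnegative because $c>-1$. If $s\le f(Z)\le C's$ almost surely, (4) therefore gives
$$\mathcal V(f)\le\alpha(C)+2s\,(C'-C)\,\mathbb E\rho_+. \tag{6}$$

Take for $f$ the profile of Lemma 6.1 at $C'$, with lower level $t'$. Then
$$\alpha(C')-\alpha(C)\le2t'(C'-C)\,\mathbb E\rho_+\qquad(C,C'>1).$$
For $C'<C$ this gives strict monotonicity. For $C'>C$ it gives a local Lipschitz bound.

The continuous function $s-c\,m(s)$ is negative for $s\le-\sqrt2$ and positive for $s\ge\sqrt2$. Hence $\omega=c\,m(\omega)$. For $p(z)=(z-\omega)_+$ we have $\mathbb E[Zp]=\mathbb Ep^2+\omega m(\omega)$, and so $\mathcal V(p)=\alpha_\star(\kappa)$. Given $\varepsilon>0$ and large $C$, inequality (6) applies to $f=p+\varepsilon$ with $s=\varepsilon$ and $C'=C$. Thus $\sup_C\alpha(C)\ge\mathcal V(p+\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

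## 7 The Gaussian cone calculation

Let $T:\mathbb S_d\to\mathbb S_d$ multiply the diagonal entries by $\sqrt{1+c}$ and fix the others. It is self-adjoint, and $T^2S=S+cS_{\rm diag}$. Both $T$ and $T^{-1}$ are bounded, by constants depending only on $\kappa$, for the Frobenius norm and for the operator norm.

Let $G$ be a standard Gaussian vector in $\mathbb S_d$, and put $H=G/\sqrt d$. We use Wigner's theorem and the norm bound for this matrix [3, Chapter 2]. For every continuous $f$,
$$d^{-1}\operatorname{tr}f(H)\to\mathbb Ef(Z)\ \text{ in probability},\qquad \mathbb E\|H\|_{\rm op}^2=O(1). \tag{7}$$

**Proposition 7.1.** *For every $C>1$, $\delta(T\mathcal K_C)/d^2\to\alpha(C,\kappa)$.*

*Proof.* We exhibit a matrix close to $H$ whose projection onto $T\mathcal K_C$ can be read off. Take $q,\rho,\mu$ from Lemma 6.1 and put
$$S_0=q(H)\in\mathcal K_C,\qquad R=\rho(H),\qquad \eta=d^{-1}\big|C\operatorname{tr}R_+-\operatorname{tr}R_-\big|,\qquad R_0=R-\eta I.$$
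By (4) and (7), $\eta\to0$ and $\langle R_0,S_0\rangle/d\to0$ in probability. If $sI\preceq S\preceq CsI$, then
$$\langle R,S\rangle\le s\,(C\operatorname{tr}R_+-\operatorname{tr}R_-)\le\eta\operatorname{tr}S.$$
Thus $\langle R_0,S\rangle\le0$ for all $S\in\mathcal K_C$.

Next we show that the diagonal of $S_0$ is nearly constant. The map $H\mapsto q(H)$ is 1-Lipschitz for $\|\cdot\|_F$. Indeed, if $B$ and $B'$ have eigenpairs $(\lambda_i,e_i)$ and $(\lambda'_j,e'_j)$, then
$$\|q(B)-q(B')\|_F^2=\sum_{i,j}\big(q(\lambda_i)-q(\lambda_j')\big)^2\langle e_i,e_j'\rangle^2\le\|B-B'\|_F^2.$$
By (2), each diagonal entry of $S_0$ has variance at most $1/d$. By permutation symmetry these entries share the mean $\mathbb E\operatorname{tr}S_0/d$, which tends to $\mu$ because $q$ is bounded. Hence
$$\mathbb E\|(S_0)_{\rm diag}-\mu I\|_F^2=o(d). \tag{8}$$

Put $H_0=TS_0+T^{-1}R_0$. Since $H=S_0+c\mu I+R$,
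$$T(H-H_0)=(\sqrt{1+c}-1)H_{\rm diag}-c\big((S_0)_{\rm diag}-\mu I\big)+\eta I.$$
As $\mathbb E\|H_{\rm diag}\|_F^2=1$, it follows that $\|H-H_0\|_F=o_{\mathbb P}(\sqrt d)$.

For $S\in\mathcal K_C$,
$$2\langle H_0,TS\rangle-\|TS\|_F^2=\|TS_0\|_F^2-\|T(S-S_0)\|_F^2+2\langle R_0,S\rangle.$$
The right side is at most $\|TS_0\|_F^2$, and at $S=S_0$ it equals $\|TS_0\|_F^2+o_{\mathbb P}(d)$. Let $\Pi$ project onto $T\mathcal K_C$. By (1), (5), (7) and (8),
$$\|\Pi H_0\|_F^2=\|S_0\|_F^2+c\|(S_0)_{\rm diag}\|_F^2+o_{\mathbb P}(d)=d\,\alpha(C,\kappa)+o_{\mathbb P}(d).$$
Since $\Pi$ is 1-Lipschitz, $\|\Pi H\|_F^2/d\to\alpha(C,\kappa)$ in probability. This variable is dominated by $\|H\|_F^2/d$, which is bounded in $L^2$, so its mean also converges. Finally, $\delta(T\mathcal K_C)=d\,\mathbb E\|\Pi H\|_F^2$. ∎

## 8 Proof of the slicing theorem

In this section $N$ is large. All thresholds and error terms depend only on $A$ and $\beta$, and not on the cone or the law of $w$. Write $\Pi=\Pi_{\mathcal K}$ and $\delta=\delta(\mathcal K)$.

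### 8.1 The trace of the derivative

**Lemma 8.1.** *For every closed convex cone,*
$$\mathbb P\{|\operatorname{tr}\Pi'(g)-\delta|>N^{3/4}\}\le17e^{-N^{1/4}/2}.$$

*Proof.* Put $V=\|\Pi g\|^2$ and $\lambda=\pm N^{-1/2}$. The map $x\mapsto x+\lambda\Pi x$ is Lipschitz and injective, and by (1),
$$\|x+\lambda\Pi x\|^2=\|x\|^2+(2\lambda+\lambda^2)\|\Pi x\|^2.$$
Apply the change-of-variables formula for injective Lipschitz maps [11, Section 3.3] to the Gaussian density. It gives
$$\mathbb E\big[\det(I+\lambda\Pi'(g))\,e^{-(\lambda+\lambda^2/2)V}\big]\le1.$$
Since $\log(1+a)\ge a-a^2$ for $|a|\le1/2$, the determinant is at least $\exp(\lambda\operatorname{tr}\Pi'(g)-1)$. Hence
$$\mathbb E\big[e^{\lambda(\operatorname{tr}\Pi'(g)-V)}\mathbf 1_{\{V\le2N\}}\big]\le e^2.$$
Markov's inequality, for both signs of $\lambda$, yields
$$\mathbb P\{|\operatorname{tr}\Pi'(g)-V|>\tfrac12N^{3/4},\ V\le2N\}\le2e^2e^{-N^{1/4}/2}.$$
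By (2), $|\sqrt V-\sqrt\delta|\le N^{1/8}+1$ outside an event of probability $2e^{-N^{1/4}/2}$. This inequality implies $|V-\delta|\le\frac12N^{3/4}$ and $V\le2N$. Adding the two probabilities proves the lemma. ∎

### 8.2 One slice

**Proposition 8.2.** *Suppose $\delta\ge N/\log N$. Let $w$ be $(A,\beta)$-regular and independent of $g$, and put*
$$D=\|\Pi g\|^2-\|\Pi_{\mathcal K\cap w^\perp}\,g\|^2.$$
*Then $\mathbb ED=1+o(1)$ and $\mathbb ED^2=O(\log^2N)$.*

*Proof.* Put $\zeta=\langle w,\Pi g\rangle$ and $\tau=N^{-1/2}\log^4N$. Call a probability *negligible* if it is $O(N^{-k})$ for every $k$.

*Step 1: the second derivative is nearly constant.* Let
$$\mathcal B=\big\{(x,y):\ \|y\|^2\le2N,\ \ |\langle y,\Pi'(x)y\rangle-\delta|>2N^{1-\beta}\big\}.$$
Condition on $g$ and apply (R3) with $M=\Pi'(g)$. Together with Lemma 8.1, this gives $\mathbb P\{(g,w)\in\mathcal B\}\le2e^{-N^\beta}$.

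Given $w$, the law of $g+sw$ has density $e^{s\langle w,x\rangle-s^2\|w\|^2/2}$ with respect to that of $g$. This density has second moment $e^{s^2\|w\|^2}$. For $|s|\le\tau$, the Cauchy–Schwarz inequality therefore gives
$$\mathbb P\{(g+sw,w)\in\mathcal B\}\le\big(2e^{-N^\beta}\big)^{1/2}e^{\tau^2N}. \tag{9}$$
The right side is negligible, because $\tau^2N=\log^8N$.

Let $\mathcal G$ be the event on which the following hold:

- $\|w\|^2\le2N$;
- $|\zeta|\le2\sqrt N\log^2N$;
- the set $\{s\in[-\tau,\tau]:(g+sw,w)\in\mathcal B\}$ has Lebesgue measure at most $\tau/N$.

Each fails with negligible probability. For the first, use (R3) with $M=I$. For the second, use (R2) given $g$, and (2) to bound $\|\Pi g\|\le\|g\|$ by $2\sqrt N$. For the third, integrate (9) over $s$ and apply Markov's inequality.

On $\mathcal G$ the following integrand never exceeds $2N$, so
$$\Lambda:=\int_{-\tau}^{\tau}\big|\langle w,\Pi'(g+sw)w\rangle-\delta\big|\,ds\le4\tau N^{1-\beta}+2\tau\le6\tau N^{1-\beta}.$$

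*Step 2: the minimum along the line.* The function $\varphi(s)=\|\Pi(g+sw)\|^2$ is convex, with Lipschitz derivative $\varphi'(s)=2\langle w,\Pi(g+sw)\rangle$. For each fixed $s$, the map $\Pi$ is almost surely differentiable at $g+sw$. By Fubini's theorem, almost surely $\varphi''(s)=2\langle w,\Pi'(g+sw)w\rangle$ for almost every $s$. Integrating twice, for $|s|\le\tau$,
$$\big|\tfrac12\varphi'(s)-\zeta-\delta s\big|\le\Lambda,\qquad \big|\varphi(s)-\varphi(0)-2\zeta s-\delta s^2\big|\le2\tau\Lambda. \tag{10}$$

On $\mathcal G$ we have $|\zeta|+\Lambda<\sqrt N\log^3N\le\tau\delta$. Thus $\varphi'(-\tau)<0<\varphi'(\tau)$, and $\varphi$ has a minimizer $s_0\in(-\tau,\tau)$. The parabola $2\zeta s+\delta s^2$ attains its minimum $-\zeta^2/\delta$ in the same interval. By (10),
$$|\varphi(0)-\varphi(s_0)-\zeta^2/\delta|\le2\tau\Lambda.$$

The equation $\varphi'(s_0)=0$ says that $\Pi(g+s_0w)$ lies in $w^\perp$. This point maximizes $2\langle g+s_0w,y\rangle-\|y\|^2$ over $\mathcal K$, hence also over $\mathcal K\cap w^\perp$, where the term $s_0w$ has no effect. By (1), $\varphi(s_0)=\|\Pi_{\mathcal K\cap w^\perp}\,g\|^2$. We have shown that
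$$|D-\zeta^2/\delta|\le12N^{-\beta}\log^8N\qquad\text{almost surely on }\mathcal G.$$

*Step 3: moments.* We have $0\le D\le\|g\|^2$, so $\|D\|_{L^4}=O(N)$. By (R2) given $g$,
$$\|\zeta^2/\delta\|_{L^4}=O(N/\delta)=O(\log N).$$
Hölder's inequality bounds the $L^2$ norm of $D-\zeta^2/\delta$ on $\mathcal G^c$ by $O(N)\,\mathbb P(\mathcal G^c)^{1/4}=o(1)$. Hence $\|D-\zeta^2/\delta\|_{L^2}=o(1)$. Since (R1) gives $\mathbb E\zeta^2=\mathbb E\|\Pi g\|^2=\delta$, both claims follow. ∎

### 8.3 Many slices

*Proof of Theorem 3.2.* Put $\delta_k=\delta(\mathcal K\cap w_1^\perp\cap\dots\cap w_k^\perp)$. The sequence is nonincreasing by (1). It is measurable, because the maximum in (1) over this cone is upper semicontinuous in $(x,w_1,\dots,w_k)$. Since $\delta_0\le N$, monotonicity reduces the theorem to the case $n\le N$.

Define
$$\xi_k=\begin{cases}\delta_k-\delta_{k+1},&\delta_k\ge N/\log N,\\ 1,&\text{otherwise},\end{cases}\qquad\Xi=\sum_{k=0}^{n-1}\xi_k.$$
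In the first case, $\xi_k$ is the average over $g$ of the variable $D$ for the $k$th cone and the vector $w_{k+1}$. By Proposition 8.2 and Jensen's inequality, given $w_1,\dots,w_k$, the variable $\xi_k$ has mean $1+o(1)$ and second moment $O(\log^2N)$. Orthogonality of martingale differences gives
$$\mathbb E|\Xi-n|\le o(N)+O(\sqrt N\log N)=o(N).$$

If $\delta_n\ge N/\log N$, then $\delta_n=\delta_0-\Xi$. Otherwise, let $k\le n$ be the first index with $\delta_k<N/\log N$. Then $\Xi\ge\delta_0-\delta_k$, so both $\delta_n$ and $(\delta_0-\Xi)_+$ lie in $[0,N/\log N]$. In either case
$$|\delta_n-(\delta_0-n)_+|\le|\Xi-n|+N/\log N.$$
Taking expectations completes the proof. ∎

## 9 From random slices to exact fits

### 9.1 The features are regular

We work in $\mathbb S_d\times\mathbb R$, of dimension $N=d(d+1)/2+1$. To a point $x$ associate
$$U=xx^{\mathsf T}-I,\qquad w=\big(T^{-1}U/\sqrt2,\ 1\big).$$
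Then
$$\langle w,(TS,b)\rangle=\frac{x^{\mathsf T}Sx-\operatorname{tr}S}{\sqrt2}+b. \tag{11}$$

We need two general inequalities for a vector $x$ with independent coordinates.

*The Hanson–Wright inequality* [18, Theorem 1.1]. If the coordinates are centered and satisfy $\mathbb Ee^{x(j)^2/K^2}\le2$, then, for an absolute constant $c_0>0$,
$$\mathbb P\{|x^{\mathsf T}Bx-\mathbb Ex^{\mathsf T}Bx|>s\|B\|_F\}\le2\exp\big(-c_0\min\{s^2/K^4,\ s/K^2\}\big). \tag{12}$$

*The $L^p$ Efron–Stein inequality* [7, Theorem 2, combined with Jensen's inequality]. Let $f=f(x)$, and let $f^{(j)}$ be its value when $x(j)$ is replaced by an independent copy $x'(j)$. For $p\ge2$,
$$\|f-\mathbb Ef\|_{L^p}\le4\sqrt p\,\Big\|\Big(\sum_j(f^{(j)}-f)^2\Big)^{1/2}\Big\|_{L^p}. \tag{13}$$

**Lemma 9.1.** *There is $A=A(K,\kappa)$ such that, for all sufficiently large $d$, the feature $w$ of a $(K,\kappa)$-admissible point is $(A,1/20)$-regular.*

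*Proof.* In the standard orthonormal basis, the coordinates of $w$ are
$$x(j)x(k)\ \ (j<k),\qquad \frac{x(j)^2-1}{\sqrt{\kappa-1}}\ \ (1\le j\le d),\qquad 1.$$
Given $\theta$, these variables are pairwise orthogonal. Their conditional second moments equal one, except for the $d$ coordinates of the second kind. Those have second moments $(\mathbb E[x(j)^4\mid\theta]-1)/(\kappa-1)$, which are bounded in terms of $K,\kappa$ and average to one. This proves (R1). It also shows that, for $0\preceq M\preceq I$ and $f=\langle w,Mw\rangle$,
$$\big|\mathbb E[f\mid\theta]-\operatorname{tr}M\big|\lesssim d. \tag{14}$$

It now suffices to prove (R2) and (R3) conditionally on $\theta$, so we fix the label. Condition (R2) follows from (12).

For (R3), put $h_j=x'(j)-x(j)$ and $Y=1+\max_j(|x(j)|+|x'(j)|)$. Resampling coordinate $j$ changes $U$ by
$$E_j=h_j(e_jx^{\mathsf T}+xe_j^{\mathsf T})+h_j^2e_je_j^{\mathsf T},\qquad \|E_j\|_F\le3Y^2\sqrt d.$$
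Let $B$ be $\sqrt2\,T^{-1}$ applied to the matrix component of $Mw$. It does not depend on $j$, and $\|B\|_F\lesssim\|w\|\lesssim Y^2d$. Expanding the quadratic form,
$$f^{(j)}-f=\langle B,E_j\rangle+O(\|E_j\|_F^2)=2h_j(Bx)_j+h_j^2B_{jj}+O(Y^4d).$$
Consequently,
$$\sum_j(f^{(j)}-f)^2\lesssim Y^2\|B\|_F^2\|x\|^2+Y^4\|B\|_F^2+Y^8d^3\lesssim Y^8d^3.$$

Take $p=N^{1/20}$, which exceeds $\log d$ for large $d$. The subgaussian bound gives $\|Y\|_{L^{4p}}\lesssim d^{1/(4p)}\sqrt p\lesssim\sqrt p$. By (13) and (14),
$$\|f-\operatorname{tr}M\|_{L^p}\lesssim p^{5/2}d^{3/2}\lesssim N^{7/8}.$$
For large $d$ the left side is therefore at most $e^{-1}N^{19/20}$. Markov's inequality for the $p$th moment gives (R3). ∎

Let $U_i$ and $w_i$ correspond to the sample point $x_i$, and put $\mathcal L=w_1^\perp\cap\dots\cap w_n^\perp$. The cones $T\mathcal K_C\times\{0\}$ and $T\mathcal K_C\times\mathbb R$ have statistical dimensions $\delta(T\mathcal K_C)$ and $\delta(T\mathcal K_C)+1$. Let $\mathcal K$ be either of them. Proposition 7.1, Lemma 9.1 and Theorem 3.2 give, for every fixed $C>1$,
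$$d^{-2}\,\delta(\mathcal K\cap\mathcal L)\longrightarrow\big(\alpha(C,\kappa)-\alpha\big)_+\quad\text{in probability}. \tag{15}$$

### 9.2 One fit generates a large cone

The next lemma concerns a deterministic sample. Write $\bar U=n^{-1}\sum_iU_i$.

**Lemma 9.2.** *Let $1<C<C'$ and $1\le n\le d(d+1)/2$. If $X\in\mathcal F_{n,d}(C)$, then*
$$\big(d(d+1)/2-n\big)^2\lesssim d^2\,\big(1+\|\bar U\|_F^2\big)\ \delta\big((T\mathcal K_{C'}\times\mathbb R)\cap\mathcal L\big).$$

*Proof.* Rescale a fit so that $I\preceq S\preceq CI$. The numbers $\langle U_i,S\rangle$ are all equal, hence equal to $\langle\bar U,S\rangle$. By (11),
$$y_0=\big(TS,\ -\langle\bar U,S\rangle/\sqrt2\big)\in\mathcal L,\qquad \|y_0\|^2\lesssim d\,(1+\|\bar U\|_F^2).$$

Let $P$ be the orthogonal projection of $\mathbb S_d$ onto $\{B:(B,0)\in\mathcal L\}$. Its rank $r$ is at least $d(d+1)/2-n$. Let $g=(G,g_0)$ be standard Gaussian in $\mathbb S_d\times\mathbb R$, and put $\Delta=T^{-1}PG$. Since $PG=\mathbb E[G\mid PG]$, Jensen's inequality and (7) give
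$$\mathbb E\|\Delta\|_{\rm op}^2\lesssim\mathbb E\|G\|_{\rm op}^2\lesssim d.$$

Set $\gamma=(C'+1)/(C'-C)>1$ and
$$y=\gamma\|\Delta\|_{\rm op}\,y_0+(PG,0)\in\mathcal L.$$
The matrix component of $y$ is $T(\gamma\|\Delta\|_{\rm op}S+\Delta)$. The eigenvalues of $\gamma\|\Delta\|_{\rm op}S+\Delta$ lie between $(\gamma-1)\|\Delta\|_{\rm op}$ and $(\gamma C+1)\|\Delta\|_{\rm op}$, and $\gamma C+1=C'(\gamma-1)$. Thus $y$ belongs to the cone in the statement. Let $\Pi$ project onto that cone.

The variable $\|\Delta\|_{\rm op}\langle g,y_0\rangle$ is odd in $g$, so $\mathbb E\langle g,y\rangle=\mathbb E\|PG\|_F^2=r$. Since $\langle g,y\rangle\le\|\Pi g\|\,\|y\|$,
$$r^2\le\mathbb E\|\Pi g\|^2\ \mathbb E\|y\|^2.$$
Finally, $\mathbb E\|y\|^2\lesssim d\|y_0\|^2+r\lesssim d^2(1+\|\bar U\|_F^2)$. ∎

### 9.3 Proof of Theorem 2.3

*Measurability.* For each integer $k\ge1$, the samples having a fit in the compact set $\mathcal K_C\cap\{k^{-1}I\preceq S\preceq kI\}$ form a closed set. Their union over $k$ is $\mathcal F_{n,d}(C)$, which is therefore Borel. The set $\{\mathcal C<s\}$ is the union of $\mathcal F_{n,d}(C)$ over rational $C<s$, so $\mathcal C$ is Borel.

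*Below the curve.* Suppose $\alpha<\alpha(C,\kappa)$. By (15), with probability tending to one the cone $(T\mathcal K_C\times\{0\})\cap\mathcal L$ contains a nonzero vector $(TS,0)$. Then $S$ is positive definite with condition number at most $C$. By (11), $x_i^{\mathsf T}Sx_i=\operatorname{tr}S$ for every $i$. Hence $S/\operatorname{tr}S$ is the required fit.

*Above the curve.* Suppose $\alpha>\alpha(C,\kappa)$. A fit of a sample also fits every subsample, and $\alpha(C,\kappa)<1/2$ by (5). After discarding points, we may therefore assume $\alpha(C,\kappa)<\alpha<1/2$. By Lemma 6.2, choose $C'>C$ with $\alpha(C',\kappa)<\alpha$.

The matrices $U_i$ are independent and centered, so
$$\mathbb E\|\bar U\|_F^2=\frac{d(d-1)+(\kappa-1)d}{n}=O(1).$$
Together with (15) at $C'$, this gives
$$d^{-2}\,\big(1+\|\bar U\|_F^2\big)\ \delta\big((T\mathcal K_{C'}\times\mathbb R)\cap\mathcal L\big)\longrightarrow0\quad\text{in probability}.$$
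On $\mathcal F_{n,d}(C)$, Lemma 9.2 bounds the same quantity below by a positive constant for all large $d$, because $\alpha<1/2$. Thus $\mathbb P\{X\in\mathcal F_{n,d}(C)\}\to0$. This proves (i).

*The optimum.* Suppose $\alpha<\alpha_\star(\kappa)$. By Lemma 6.2, $C_\star=C_\star(\alpha,\kappa)$ is finite, and $\alpha(C_\star+\varepsilon,\kappa)>\alpha$ for every $\varepsilon>0$. Part (i) gives $\mathcal C(X)\le C_\star+\varepsilon$ with probability tending to one.

If $C_\star-\varepsilon>1$, then $\alpha(C_\star-\varepsilon,\kappa)<\alpha$ by the definition of $C_\star$. Part (i) then gives $\mathcal C(X)\ge C_\star-\varepsilon$ with probability tending to one. If $C_\star-\varepsilon\le1$, this lower bound always holds. This proves (ii). ∎

*Proof of Corollary 2.4.* Couple the two samples point by point. They differ with probability at most $n\,\mathrm{TV}(P_d,Q_d)$, which tends to zero. ∎

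## Appendix A Provenance of the proofs and scope of the contribution

### A.1 What is inherited

Theorem 2.3 for finite and countable mixtures, the curve $\alpha(C,\kappa)$, and Corollary 2.4 are due to [1]. Lemma 6.1 and the expansion of $\mathcal V$ follow Sections 10.2–10.3 of that manuscript closely. They are reproved here to keep the argument self-contained. The covariance spread (14), the bound on the common level through $\bar U$, and the measurability and bracketing steps also have counterparts in [1].

The map $T$ and the threshold $\alpha_\star(\kappa)$ come from Koehler and Sohn [12]. So do the idea that a nearly constant diagonal reduces $T$ to a scalar correction, and the use of resampling to control quadratic forms in the features. Conditions like (R3) are classical in the Marchenko–Pastur theory [4].

Computing the cost of one added row as a squared residual divided by a quadratic form is the cavity, or leave-one-out, calculation; see [10] and [12].

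The identity $\mathbb E\operatorname{tr}\Pi'(g)=\delta(\mathcal K)$ is an instance of Stein's lemma, used by Meyer and Woodroofe [15]. Lemma 8.1 is a form of the known concentration of conic intrinsic volumes [2, 14], and its change of variables is related to the Steiner formula. A variance version follows from the second-order Stein identity of Bellec and Zhang [6]. We claim no novelty for that lemma.

### A.2 What is added

The main addition is the proof of Theorem 3.2. It follows the statistical dimension under exact constraints, and it uses the Gaussian shift (9) where earlier proofs regularize the optimization problem. Lemma 9.2 makes the same theorem give nonexistence as well.

In Section 7, one explicit primal–dual pair replaces the equivariant maximizer, the signed scalar duality and the uniform spectral limit of [1]. Since the label enters only through Lemma 9.1, no truncation is needed and arbitrary mixtures are covered.

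### A.3 What is not claimed

As in [1], nothing is asserted at $\alpha=\alpha(C,\kappa)$ or uniformly as $\kappa\downarrow1$. We do not reprove the other results of [1]. These include nonexistence of fits without a condition bound, the limiting fitting error, the interpolation estimate and the endpoint expansions. The present proof has not been checked in a proof assistant.
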